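\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{azuma}{Theorem (Azuma--Hoeffding Inequality)}
\newtheorem*{restated}{Theorem 1 (restated)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{Optimistic Exploration With A Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count-based optimism makes $Q$-learning provably efficient in tabular reinforcement learning (RL). \citet{rashid} showed that this remains true for their algorithm OPIQ, whose $Q$-values start at zero. However, their proof, like the standard analysis it adapts, expands each estimate over all of its past updates, bounds its error from both sides, and regroups the resulting double sum. We replace these steps by a telescoping identity for a count-weighted sum of the $Q$-values. The resulting proof has two short lemmas and cites only the Azuma--Hoeffding inequality. It applies to the unchanged algorithm, allows random rewards, and gives explicit constants. It also extends the $\sqrt{T}$ regret bound from bonus exponents $M\ge 1$ to $M\ge 1/2$.
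\end{abstract}

\section{Introduction}

An RL agent has to try unfamiliar actions before it can know whether they are good. Optimistic algorithms encourage this by overestimating uncertain values, and a regret analysis must show that the overestimates are small in total.

UCB-H \citep{jin} is a version of $Q$-learning that starts from large $Q$-values and adds a count-based bonus to each reward. Optimistic Pessimistically Initialised $Q$-Learning (OPIQ) \citep{rashid} starts from zero instead. Whenever it acts or bootstraps, it adds $H/(N+1)^M$ to a $Q$-value that has been updated $N$ times, where $H$ is the horizon and $M>0$. Suppose there are $S$ states, $A$ actions and $T$ timesteps, and let $\iota:=\log(SAT/p)$ for $p\in(0,1)$. The main theorem of \citet{rashid} states that, with probability at least $1-p$, the regret of OPIQ is
\begin{equation}\label{eq:old}
\mathcal{O}\big(\sqrt{H^4SAT\iota}\big)\ \text{ if } M\ge1,\qquad
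\mathcal{O}\big(H^{1+M}SAT^{1-M}+\sqrt{H^4SAT\iota}\big)\ \text{ if } 0<M<1.
\end{equation}

Much of the existing proof goes into an upper bound on each individual estimate, although the regret depends only on their sum. To see that the sum is easier to handle, take a single table entry with successive values $q_0,q_1,\dots$ and update targets $y_1,y_2,\dots$. With the learning rate $(H+1)/(H+n)$ used by both algorithms, its $n$th update is
\begin{equation}\label{eq:one}
(H+n)\,q_n-(H+n-1)\,q_{n-1}=(H+1)\,y_n-H\,q_{n-1}.
\end{equation}
The left side telescopes. Hence the unweighted sum of the estimates is determined by the unweighted sum of the targets and one boundary term. Optimism bounds that term in the direction we need.

We use this observation to give a short, self-contained proof of a bound that implies (\ref{eq:old}).

\section{Background}

We work in a Markov Decision Process with $S$ states, $A$ actions and horizon $H$. An \emph{entry} is a triple $(s,a,t)$ with $1\le t\le H$. Taking action $a$ in state $s$ at timestep $t$ produces a reward $r\in[0,1]$ and a next state $s'$, drawn from a distribution that depends only on the entry.

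The values of a policy $\pi=(\pi_1,\dots,\pi_H)$ and the optimal values satisfy
\begin{align*}
Q^\pi_t(s,a)&=\E[r+V^\pi_{t+1}(s')], & V^\pi_t(s)&=Q^\pi_t(s,\pi_t(s)),\\
Q^*_t(s,a)&=\E[r+V^*_{t+1}(s')], & V^*_t(s)&=\max_a Q^*_t(s,a),
\end{align*}
with $V^\pi_{H+1}=V^*_{H+1}=0$. In particular, $0\le Q^\pi_t\le Q^*_t\le H-t+1$.

There are $K$ episodes, and $T:=KH$. Episode $k$ starts in a state $s^k_1$, which may be random or depend on the past. If the agent follows $\pi^k$ in that episode, then
\[
\Regret(K):=\sum_{k=1}^K\big(V^*_1-V^{\pi^k}_1\big)(s^k_1).
\]

\section{Telescoping the $Q$-Learning Update}

We first explain the argument informally, and then state the algorithm and its guarantee.

\subsection{Motivations}

\textbf{The final table records the total error.}
Summing (\ref{eq:one}) over all updates at timestep $t$ leaves only $\sum_{s,a}(H+N(s,a,t))Q_t(s,a)$ on the left, where $N$ is the visit count. We never need to know how much a particular target contributed to a later estimate.

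\textbf{Optimism can be used twice.}
Its usual role is to bound the regret by the amount by which the agent overestimates its own policies. We also apply it to the final table. By the identity, a \emph{lower} bound on the final estimates gives an \emph{upper} bound on the sum of the earlier ones, relative to their targets. No pointwise upper bound on $Q-Q^*$ is then needed.

\textbf{The two bonuses can be summed in the same way.}
Both are bounded by multiples of $n^{-\alpha}$ with $0<\alpha\le1/2$, so one elementary estimate covers every $M>0$.

\subsection{Tabular Reinforcement Learning}

Tabular OPIQ stores a value $Q_t(s,a)$ and a count $N(s,a,t)$ for each entry. Define
\[
Q^+_t(s,a):=Q_t(s,a)+\frac{H}{(N(s,a,t)+1)^M},\qquad
V_t(s):=\min\Big\{H,\max_a Q^+_t(s,a)\Big\}
\]
for $t\le H$, and $V_{H+1}:=0$, as in the analysis of \citet{rashid}. Their learning rate and reward bonus are
\[
\eta_n:=\frac{H+1}{H+n},\qquad b_n:=2\sqrt{\frac{H^3\iota}{n}}.
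\]

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1: OPIQ} \citep{rashid}

\smallskip
Set all values $Q_t(s,a)$ and all counts $N(s,a,t)$ to $0$.\\
In each of the $K$ episodes, for $t=1,\dots,H$:
\begin{enumerate}
\item Play an action $a_t$ that maximises $Q^+_t(s_t,\cdot)$, and observe $r_t$ and $s_{t+1}$.
\item Add one to $N(s_t,a_t,t)$, and call the result $n$.
\item Set $Q_t(s_t,a_t)\leftarrow(1-\eta_n)Q_t(s_t,a_t)+\eta_n\big(r_t+b_n+V_{t+1}(s_{t+1})\big)$.
\end{enumerate}
\end{minipage}}
\end{center}

The table for timestep $t$ changes only at timestep $t$. Episode $k$ therefore follows the policy $\pi^k$ that is greedy for the $Q^+$-values at its start. Ties may be broken arbitrarily, with any randomness drawn at the start of the episode.

\begin{theorem}\label{thm}
Let $p\in(0,1)$, $M>0$ and $m:=\min\{M,1/2\}$. With probability at least $1-p$, Algorithm~1 satisfies
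\[
\Regret(K)\le 14\sqrt{H^4SAT\iota}+6H^{1+m}(SA)^mT^{1-m}.
\]
\end{theorem}

This implies both parts of (\ref{eq:old}). If $A=1$ there is no regret, so suppose that $A\ge2$ and hence $\iota\ge\log2$. For $M\ge1/2$ the second term is $6\sqrt{H^3SAT}$, and the regret is at most $22\sqrt{H^4SAT\iota}$. For $M<1/2$ we obtain the second bound in (\ref{eq:old}), with $(SA)^M$ in place of $SA$ in its first term.

Appendix~\ref{app} contains the complete proof. It uses only two properties of the term added to $Q_t$: it equals $H$ when $N=0$, and it always lies in $[0,H/(N+1)^m]$. The choice $H\cdot\mathbf{1}\{N=0\}$ gives UCB-H, so the same proof yields Theorem~1 of \citet{jin}.

\section{Related Work}

\textbf{Tabular Domain:}
The closest work is the analysis of UCB-H by \citet{jin}, which \citet{rashid} adapt to OPIQ. It is the simplest earlier argument that we know of, and the recent monograph of \citet[Section~5.5.1]{chen} follows the same strategy. From \citet{jin} we take the proof of optimism by concentration and induction, the bound on the squared weights, the plan of a recursion over timesteps with factor $1+1/H$, and the final counting and martingale estimates. Our contribution is the derivation of that recursion from (\ref{eq:one}) and optimism of the final table, which we have not seen elsewhere.

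\citet{yang} and \citet{zhang} develop the expansion of \citet{jin} to control weighted sums of errors, and obtain gap-dependent bounds. In contrast, we control only the unweighted sums that a worst case bound requires.

\textbf{Stochastic Approximation:}
Rescaling a recursion so that it telescopes is a standard device in stochastic optimisation \citep[see, e.g.,][]{lacoste}. There, the averaging rule given by $\eta_n$ is known as polynomial-decay averaging \citep{shamir}. Comparing $Q$-learning with a recursion driven by noise alone, as in our Lemma~\ref{lem:opt}, is also standard \citep{tsitsiklis,wainwright}. Drawing each entry's samples in advance is the reward-stack construction for bandits \citep[Section~4.6]{lattimore}.

\section{Results}

Table~\ref{tab} compares the steps of the two proofs. The earlier one is built on the weights $\eta^i_n:=\eta_i\prod_{j=i+1}^n(1-\eta_j)$. We keep one of its three estimates for these weights, and the only step we add is the identity (\ref{eq:one}).

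\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Step & \citet{rashid} & This paper\\
\midrule
$\sum_i(\eta^i_n)^2\le 2H/n$ & cited from \citet{jin} & proved in Lemma~\ref{lem:opt}\\
$1/\sqrt n\le\sum_i\eta^i_n/\sqrt i\le2/\sqrt n$ & cited from \citet{jin} & not needed\\
$\sum_{n\ge i}\eta^i_n=1+1/H$ & cited from \citet{jin} & not needed\\
Pointwise bounds on $Q^+-Q^*$ & lower and upper & lower only\\
Passing from $t$ to $t+1$ & expand and regroup a double sum & Lemma~\ref{lem:tel}\\
Errors in the recursion & $V-V^{\pi^k}$ and $V-V^*$ & $V-V^{\pi^k}$ only\\
Final estimate & three cases for $M$, two for $T$ & one calculation\\
Random rewards & a remark, with a larger bonus & included, same bonus\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

\section{Conclusions and Future Work}

This paper derived the regret bound for OPIQ from optimism and one telescoping sum. The argument also covers UCB-H, and shows that $M\ge1/2$ is enough for $\sqrt T$ regret. A natural next question is whether the same identity shortens the analysis of Bernstein bonuses or of the discounted setting.

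\appendix
\section{Proof of Theorem 1}\label{app}

The regret is zero if $A=1$, so we assume $A\ge2$. Then $e^{-\iota}=p/(SAT)\le p/2$. We use one external result \citep[Lemma~A.7]{cbl}.

\begin{azuma}
Let $Y_1,\dots,Y_n$ be adapted to a filtration $(\mathcal F_i)$, with $0\le Y_i\le c_i$ for constants $c_i$. Let $Z:=\sum_i\big(Y_i-\E[Y_i\mid\mathcal F_{i-1}]\big)$. For $x>0$, each of $\Pr(Z\ge x)$ and $\Pr(Z\le-x)$ is at most $\exp\big(-2x^2/\sum_ic_i^2\big)$.
\end{azuma}

\begin{lemma}[Optimism, after \citealp{jin}]\label{lem:opt}
With probability at least $1-p/2$, the following hold initially and after every update: $Q_t(s,a)\ge Q^*_t(s,a)$ for every visited entry, and $V_t\ge V^*_t$ for every $t$.
\end{lemma}

\begin{proof}
Independently for each entry $(s,a,t)$, draw $K$ independent outcomes $(r^{(n)},s^{(n)})$ in advance, and reveal the $n$th at the $n$th visit. This does not change the law of the run. For each entry, define $W_0:=0$ and
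\[
\xi_n:=r^{(n)}+V^*_{t+1}(s^{(n)})-Q^*_t(s,a),\qquad W_n:=(1-\eta_n)W_{n-1}+\eta_n\xi_n .
\]
The $\xi_n$ are independent with mean zero. We have $\eta_1=1$, and $(1-\eta_n)\eta_{n-1}=\frac{n-1}{H+n-1}\eta_n\le\eta_n$ for $n\ge2$. By induction, $W_n=\sum_{i\le n}w_i\xi_i$ for deterministic weights $w_i\in[0,\eta_n]$ that sum to one. Thus $\sum_iw_i^2\le\eta_n\le2H/n$. The Azuma--Hoeffding inequality with $Y_i=w_i(\xi_i+Q^*_t(s,a))\in[0,w_iH]$ gives
\[
\Pr(W_n\le-b_n)\le\exp(-nb_n^2/H^3)=e^{-4\iota}.
\]
So, except with probability at most $SATe^{-4\iota}=pe^{-3\iota}\le p/2$, we have $W_n+b_n\ge0$ for all entries and all $1\le n\le K$.

On this event we show, by induction over the updates, that every entry with count $n\ge1$ satisfies
\begin{equation}\label{eq:inv}
Q_t(s,a)-Q^*_t(s,a)\ge W_n+b_n .
\end{equation}
Initially this is vacuous. Whenever it holds, so do both claims of the lemma: visited entries have $Q^+_t\ge Q_t\ge Q^*_t$, unvisited entries have $Q^+_t=H\ge Q^*_t$, and $V^*_t\le H$.

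Suppose the next update is the $n$th for $(s,a,t)$. Since $V_{t+1}\ge V^*_{t+1}$, its target is at least $Q^*_t(s,a)+\xi_n+b_n$. For $n=1$ this gives (\ref{eq:inv}), as $\eta_1=1$. For $n\ge2$, the new value of $Q_t(s,a)-Q^*_t(s,a)$ is at least
\[
(1-\eta_n)(W_{n-1}+b_{n-1})+\eta_n(\xi_n+b_n)\ge W_n+b_n,
\]
because $b_{n-1}\ge b_n$.
\end{proof}

At timestep $t$ of episode $k$, write $s^k_t,a^k_t,r^k_t$ for the state, action and reward. Let $q^k_t$ be the $Q$-value of the visited entry \emph{before} its update, and $n^k_t$ its count \emph{after} the update. With $V^k$ denoting $V$ at the start of episode $k$, the target is
\[
y^k_t:=r^k_t+b_{n^k_t}+V^k_{t+1}(s^k_{t+1}).
\]

\begin{lemma}[Telescoping]\label{lem:tel}
For each $t\le H$, the values and counts after $K$ episodes satisfy
\[
\sum_{s,a}\big(H+N(s,a,t)\big)Q_t(s,a)=\sum_{k=1}^K\big((H+1)y^k_t-Hq^k_t\big).
\]
\end{lemma}

\begin{proof}
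The left side starts at zero, and episode $k$ changes just one of its terms. With $n=n^k_t$, that term goes from $(H+n-1)q^k_t$ to
$(H+n)\big((1-\eta_n)q^k_t+\eta_ny^k_t\big)=(n-1)q^k_t+(H+1)y^k_t$.
\end{proof}

\begin{restated}
With probability at least $1-p$, Algorithm~1 satisfies $\Regret(K)\le14\sqrt{H^4SAT\iota}+6H^{1+m}(SA)^mT^{1-m}$, where $m=\min\{M,1/2\}$.
\end{restated}

\begin{proof}
Let $\lambda:=1+1/H$, let $N$ denote the final counts, and define
\[
v^k_t:=V^{\pi^k}_t(s^k_t),\qquad
\delta^k_t:=V^k_t(s^k_t)-v^k_t,\qquad
\zeta^k_t:=r^k_t+v^k_{t+1}-v^k_t .
\]

\emph{The recursion.} On the event of Lemma~\ref{lem:opt}, Lemma~\ref{lem:tel} and $Q_t\ge0$ give
\[
\sum_k\big((H+1)y^k_t-Hq^k_t\big)\ \ge\ \sum_{s,a}N(s,a,t)\,Q^*_t(s,a)\ =\ \sum_kQ^*_t(s^k_t,a^k_t)\ \ge\ \sum_kv^k_t ,
\]
where the last step uses $v^k_t=Q^{\pi^k}_t(s^k_t,a^k_t)$. Rearranging,
\begin{equation}\label{eq:key}
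\sum_k(q^k_t-v^k_t)\le\lambda\sum_k(y^k_t-v^k_t).
\end{equation}
The action $a^k_t$ was greedy when its count was $n^k_t-1$, and $m\le M$, so $\delta^k_t\le q^k_t-v^k_t+H(n^k_t)^{-m}$. By definition, $y^k_t-v^k_t=\delta^k_{t+1}+b_{n^k_t}+\zeta^k_t$. Writing $u^k_t:=b_{n^k_t}+H(n^k_t)^{-m}$, we obtain from (\ref{eq:key}) that
\[
\sum_k\delta^k_t\le\lambda\sum_k\big(\delta^k_{t+1}+u^k_t+\zeta^k_t\big).
\]
Apply this for $t=1,\dots,H$. Since $V^k_1\ge V^*_1$, $\delta^k_{H+1}=0$ and $\lambda^H\le e$,
\begin{equation}\label{eq:regret}
\Regret(K)\le\sum_k\delta^k_1\le e\sum_{k,t}u^k_t+\sum_{k,t}\lambda^t\zeta^k_t .
\end{equation}
We bound the last two sums without conditioning on the event of Lemma~\ref{lem:opt}.

\emph{The bonuses.} For $0<\alpha\le1/2$ and each $t$,
\[
\sum_k(n^k_t)^{-\alpha}=\sum_{s,a}\sum_{n=1}^{N(s,a,t)}n^{-\alpha}\le2\sum_{s,a}N(s,a,t)^{1-\alpha}\le2(SA)^\alpha K^{1-\alpha}.
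\]
The first inequality compares the inner sum with an integral. The second uses concavity and $\sum_{s,a}N(s,a,t)=K$. Taking $\alpha=1/2$ and $\alpha=m$, and summing over $t$, gives
\[
\sum_{k,t}u^k_t\le4\sqrt{H^4SAT\iota}+2H^{1+m}(SA)^mT^{1-m}.
\]

\emph{The noise.} List the $T$ variables $\lambda^t(r^k_t+v^k_{t+1})\in[0,eH]$ in chronological order. Given the history up to $s^k_t$, which determines $\pi^k$, the variable indexed by $(k,t)$ has mean $\lambda^tv^k_t$ by the Bellman equation for $\pi^k$. The Azuma--Hoeffding inequality therefore gives
\[
\sum_{k,t}\lambda^t\zeta^k_t\le eH\sqrt{T\iota}\le e\sqrt{H^4SAT\iota},
\]
except with probability at most $e^{-2\iota}\le p/2$.

With probability at least $1-p$, this bound and (\ref{eq:regret}) both hold. The theorem follows because $5e<14$ and $2e<6$.
\end{proof}

\end{document}
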